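\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Zz}{{\mathbb{Z}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Hh}{{\overline{H}}}
\newcommand{\Lb}{{\overline{L}}}
\newcommand{\Db}{{\overline{\Delta}}}
\newcommand{\Ee}{{\mathcal{E}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\newcommand{\cqd}{\hfill $\blacksquare$\medskip}
\newcommand{\Pf}{{\noindent \sc Proof. \ }}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{The Liouville Measure of Minimizing Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a $C^2$ Tonelli Hamiltonian on the $n$-torus, or on a closed
$n$-manifold with first Betti number $b\leq n$, and the orbits that minimize
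the action in the free abelian cover. No smallness or integrability is
assumed. If $b<n$, these orbits have zero Liouville measure. If $b=n$, almost
every one of them has a Diophantine rotation vector and is equidistributed
with respect to a Mather measure with absolutely continuous projection, and
the effective Hamiltonian has a positive definite Hessian at its cohomology
class. With respect to this Mather measure, the projected flow preserves a
measurable Riemannian metric and the derivative of the Hamiltonian flow grows
linearly in probability. We also prove a sharp bound for the volume of the
minimizing orbits in terms of the Hessian of the effective Hamiltonian. On a
Riemannian torus it shows that the proportion of minimal geodesics is at most
the normalized centro-affine surface area of the unit ball of the stable
norm.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

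This paper describes how an action minimizing orbit of a convex Hamiltonian
behaves when its initial condition is typical for the Liouville measure
$m=dx\,dp$. The model is the integrable case. Suppose that the cell problem
\begin{equation}
\label{cell}
H(x,P+D_xu)=\Hh(P)
\end{equation}
on $\Tt^n$ has a smooth solution $u(x,P)$ with $I+D^2_{xP}u$ invertible. Then
$X=x+D_Pu$ moves with constant velocity $D\Hh(P)$, and
\begin{equation}
\label{formal}
dx\,dp=\det(I+D^2_{xP}u)\,dx\,dP .
\end{equation}
Thus $m$ is an integral of invariant measures with densities in $x$. Moreover
$D^2\Hh$ is positive definite, the flow on each torus preserves the pull-back
by $X$ of a flat metric, and nearby tori drift apart at a linear rate.

In general (\ref{cell}) has only viscosity solutions, and the tori are
replaced by Mather measures \cite{Mather}. A single Mather measure need not
resemble a rotation at all: every invariant probability measure of every
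smooth vector field occurs as one \cite{Mane}. We prove that the features
just listed nevertheless survive, in measurable form, on almost all of the
set $\Lambda$ of minimizing orbits. Let the configuration space be a closed
manifold of dimension $n$ and first Betti number $b$. If $b<n$, then
$m(\Lambda)=0$. If $b=n$, as for the torus, then for almost every
$z\in\Lambda$:
\begin{enumerate}
\item[(a)] the orbit of $z$ is equidistributed with respect to an ergodic
Mather measure whose projection has a density in $L^{1+2/n}$;
\item[(b)] this measure belongs to a single cohomology class $P$, the Hessian
$D^2\Hh(P)$ exists and is positive definite, and the rotation vector
$D\Hh(P)$ is Diophantine;
\item[(c)] the projected measure is a multiple of the volume of a measurable
Riemannian metric which the projected flow preserves;
\item[(d)] all Lyapunov exponents vanish, and the derivative of the flow
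grows exactly linearly, in probability.
\end{enumerate}
In addition, the distribution of the class $P$ under $m|_\Lambda$ has a
density $N$, and for almost every $P$
\begin{equation}
\label{main}
N(P)\leq \vol_P(K_P)\,\sqrt{\det D^2\Hh(P)} .
\end{equation}
Here $K_P$ is a subset of the projected Mather set, and $\vol_P$ is the
volume of the metric $D^2_{vv}L$ along it, $L$ being the Lagrangian. Equality
holds for every Hamiltonian $H(p)$ on the torus.

KAM theory starts from a non-degenerate Hessian and Diophantine frequencies
and, for smooth convex systems close to integrable ones, produces a set of
minimizing orbits of positive measure \cite{Poschel}. The statements above go
in the opposite direction and are not perturbative. They stop short of a full
converse: we do not prove that the typical Mather set is a torus, or that the
motion on it is quasi-periodic. We also make no claim when $b>n$.

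The paper is arranged in this way. Section \ref{sec2} fixes the setting and
quotes the facts we need. In section \ref{sec3} we integrate an $L^2$
estimate against the Liouville measure. From this we deduce the obstruction
for $b<n$ and the non-degeneracy of $\Hh$ (section \ref{sec4}). A blow-up in
the momentum variable then gives the densities and (\ref{main}) (section
\ref{sec5}), and also the invariant metric and the linear growth (section
\ref{sec6}). Individual orbits are treated in section \ref{sec7}. Mechanical
systems and geodesic flows are the subject of section \ref{sec8}.

Our starting point is the work of D. Gomes \cite{Gomes} on stochastic Mather
measures. There the densities are produced by ellipticity, and the
determinant in (\ref{formal}) and the variable $X$ are discussed under
smoothness assumptions. That paper also proves, for any amount of noise, an
$L^2$ bound on $D_xu(x,P')-D_xu(x,P)$ with respect to the Mather measure. The
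deterministic case is due to L. C. Evans and Gomes \cite{EG}. This bound is
the estimate of section \ref{sec3}. Our observation is that it confines most
of the orbits with nearby classes to a thin tube in phase space, and the
volume of the tube limits how much they can concentrate. In this way
Liouville's theorem takes over the role of the noise.

The size of the set of minimizers is one of the two guiding questions of the
survey \cite{Schroeder}. The earlier results known to us need either low
dimension or additional structure. For twist maps, hyperbolic cantori have
dimension zero \cite{MacKay}. T. Shi and J. Xue \cite{SX} prove that $D\Hh$
is purely singular when the Mather sets are uniformly hyperbolic, and that it
is not when KAM circles exist for a set of frequencies of positive measure.
In higher dimension, Hamiltonians on the torus without conjugate points have
a continuous foliation by invariant graphs \cite{AABZ}, and M.-C. Arnaud and
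Xue \cite{AX} construct angle variables when such a foliation is Lipschitz.
Here $\Lambda$ is only a closed set, and no regularity in $P$ is available.

For Riemannian tori, D. Burago and S. Ivanov \cite{BI} proved Hopf's
conjecture: if all geodesics are minimal, the metric is flat. C. Croke and
B. Kleiner \cite{CK} proved it under the hypothesis of a Lipschitz foliation.
M. Bialy \cite{Bialy} bounded the measure of the minimal geodesics of
conformally flat tori in terms of curvature. Our bound holds for all metrics
and involves only the stable norm. Its equality case contains the theorem of
Burago and Ivanov.

\section{Minimizing orbits and Mather measures}
\label{sec2}

Here we attach to almost every minimizing orbit an ergodic measure, a
rotation vector and a cohomology class.

Let $M$ be a closed connected manifold of dimension $n\geq1$ and first Betti
number $b$. Let $H:T^*M\to\Rr$ be a Tonelli Hamiltonian: it is $C^2$,
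superlinear in $p$, and $H_{pp}$ is positive definite. We write $\phi_t$ for
its flow and $\pi:T^*M\to M$ for the projection. The Lagrangian is
$$
L(x,v)=\sup_p\,\bigl(p\cdot v-H(x,p)\bigr).
$$
We regard $v=H_p(x,p)$ and $L$ as functions of $z=(x,p)$. Unless another
metric is indicated, norms and volumes on $M$ refer to a fixed auxiliary
Riemannian metric. The flow preserves $m$ and the compact sets
$\{H\leq h\}$.

Choose smooth closed $1$-forms $\alpha=(\alpha_1,\dots,\alpha_b)$ whose
classes are a basis of the integral cohomology. They identify $H^1(M,\Rr)$
and $H_1(M,\Rr)$ with $\Rr^b$. Let $\hat M$ be the free abelian cover of $M$.
Its group is $\Zz^b$, and on it $\alpha$ has a primitive
$$
\Pi:\hat M\to\Rr^b,\qquad \Pi(\hat x+k)=\Pi(\hat x)+k\quad(k\in\Zz^b).
$$
For the torus, $\hat M=\Rr^n$ and $\Pi$ is the identity.

A point $z$ belongs to $\Lambda$ if a lift $\hat x(t)$ of $\pi\phi_t(z)$
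minimizes $\int L\,dt$ on every compact time interval, among curves in
$\hat M$ with the same endpoints. The set $\Lambda$ is closed and invariant.
By Poincar\'e recurrence, asking for minimality on a half-line only would
change it by a null set.

The effective Hamiltonian is
$$
\Hh(P)=-\min_\mu\int \bigl(L-P\cdot\alpha(v)\bigr)\,d\mu,\qquad P\in\Rr^b,
$$
where $\mu$ runs over the compactly supported invariant probability measures.
The minimizers are the Mather measures of class $P$, and their supports lie
in $\Lambda$. Both $\Hh$ and its Legendre transform $\Lb$ are finite, convex
and superlinear \cite{Mather}. We use two further known results.

\begin{pro}[Mather {\cite[Proposition 1]{Mather}}]
\label{mather}
If $z\in\Lambda$ and
$$
\frac{\Pi(\hat x(T))-\Pi(\hat x(0))}{T}\to\omega\qquad\text{as }T\to\infty,
$$
then $\frac1T\int_0^TL(\phi_tz)\,dt\to\Lb(\omega)$.
\end{pro}

\begin{pro}[Bernard \cite{Bernard}]
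\label{bernard}
For every $P$ there is $u\in C^{1,1}(M)$ such that the Lipschitz form
$\eta_P=P\cdot\alpha+du$ satisfies
$$
H(x,\eta_P(x))\leq\Hh(P)\qquad\text{for all }x\in M.
$$
\end{pro}

We fix one $\eta_P$ for each $P$. Its dependence on $P$ will play no role.

Let $\Lambda_0$ be the set of $z\in\Lambda$ for which
$\frac1T\int_0^T\delta_{\phi_tz}\,dt$ converges weakly, as $T\to\infty$, to
an ergodic measure $e_z$ whose support contains $z$. By the
Krylov-Bogolyubov ergodic decomposition \cite[Chapter VI]{NS}, $\Lambda_0$ is
an invariant Borel set, $z\mapsto e_z$ is an invariant Borel map, and
$m(\Lambda\setminus\Lambda_0)=0$. Every finite invariant measure $\mu$ on
$\Lambda_0$ satisfies
\begin{equation}
\label{ergdec}
\mu=\int e_z\,d\mu(z).
\end{equation}

For $z\in\Lambda_0$ define the rotation vector
\begin{equation}
\label{rot}
\omega(z)=\int\alpha(v)\,de_z=
\lim_{T\to\infty}\frac{\Pi(\hat x(T))-\Pi(\hat x(0))}{T},
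\end{equation}
and let $c(z)$ be the element of least norm of the subdifferential
$\partial\Lb(\omega(z))$. Both are invariant Borel functions. By Proposition
\ref{mather},
\begin{equation}
\label{action}
\int L\,de_z=\Lb(\omega(z))=c(z)\cdot\omega(z)-\Hh(c(z)).
\end{equation}
Hence $e_z$ is a Mather measure of class $c(z)$. More generally, it is a
Mather measure of class $P$ exactly when $P\in\partial\Lb(\omega(z))$.

\section{The basic estimate}
\label{sec3}

We now compare the orbits in $\Lambda_0$ with the graph of a fixed $\eta_P$.
For $z=(x,p)$ put
\begin{align*}
\Delta_P(z)&=H(x,\eta_P(x))-H(x,p)-(\eta_P(x)-p)\cdot H_p(x,p)\\
&=H(x,\eta_P(x))+L-\eta_P(x)\cdot v .
\end{align*}
This function is continuous and non-negative, and it vanishes only on the
graph of $\eta_P$. Its effective counterpart, for $z\in\Lambda_0$, is
\begin{align*}
\Db_P(z)&=\Hh(P)-\Hh(c(z))-(P-c(z))\cdot\omega(z)\\
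&=\Hh(P)+\Lb(\omega(z))-P\cdot\omega(z).
\end{align*}
The first part of the next proposition is Mather's graph property. The second
is the estimate of \cite{EG} and \cite[section 7]{Gomes}, integrated over a
family of Mather measures.

\begin{pro}
\label{basic}
Every $z\in\Lambda_0$ lies on the graph of $\eta_{c(z)}$ and satisfies
$H(z)=\Hh(c(z))$. In particular $z\mapsto(\pi z,\omega(z))$ is injective on
$\Lambda_0$. If $S\subset\Lambda_0$ is an invariant Borel set on which $c$ is
bounded, then $m(S)<\infty$ and, for every $P$,
\begin{equation}
\label{est}
\int_S\Delta_P\,dm\leq\int_S\Db_P\,dm .
\end{equation}
\end{pro}
\Pf
The function $du\cdot v$ has integral zero with respect to $e_z$, by
invariance. So (\ref{rot}) and (\ref{action}) give
\begin{equation}
\label{ident}
\int\Delta_P\,de_z+\int\bigl(\Hh(P)-H(x,\eta_P(x))\bigr)\,de_z=\Db_P(z).
\end{equation}
Both integrands are continuous and non-negative. For $P=c(z)$ the right side
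is zero, so both vanish on $\supp e_z$, which contains $z$. This proves the
first assertion. Injectivity follows because $\omega(z)$ determines $c(z)$.

If $c$ is bounded on $S$ then so is $H$, and $m(S)<\infty$. Drop the second
term in (\ref{ident}), integrate over $S$, and apply (\ref{ergdec}) to
$m|_S$. This gives (\ref{est}).
\cqd

Suppose $|P|\leq R$ and $|c(z)|\leq R$. Then $z=(x,p)$ and $(x,\eta_P(x))$
both lie in $\{H\leq\max_{|P'|\leq R}\Hh(P')\}$, a compact set with convex
fibers. Therefore
\begin{equation}
\label{convex}
\Delta_P(z)\geq a_R\,|p-\eta_P(x)|^2,
\end{equation}
where $a_R>0$ depends only on $H$ and $R$.

\begin{cor}
\label{tube}
For every $R$ there is $C_R$ with the following property. Let $|P|\leq R$ and
$r>0$. If $S\subset\Lambda_0$ is an invariant Borel set on which $|c|\leq R$
and $\Db_P\leq r^2$, then
$$
m(S)\leq C_R\,r^n .
$$
\end{cor}
\Pf
By (\ref{est}), (\ref{convex}) and Chebyshev's inequality, at least half of
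the measure of $S$ lies in the tube $\{|p-\eta_P(x)|^2\leq2r^2/a_R\}$. The
volume of this tube is a constant times $(2r^2/a_R)^{n/2}$.
\cqd

\section{Non-degeneracy of the effective Hamiltonian}
\label{sec4}

Corollary \ref{tube} leaves little room for orbits whose classes lie where
$\Hh$ is nearly affine, or where it has a corner. To treat the two situations
together we use Minty's parametrization of the graph of $\partial\Hh$.

We recall two facts from convex analysis \cite[Chapters 12 and 13]{RW}.
First, each $\zeta\in\Rr^b$ can be written in exactly one way as
$$
\zeta=F(\zeta)+G(\zeta),\qquad G(\zeta)\in\partial\Hh(F(\zeta)),
$$
and the maps $F$ and $G$ are $1$-Lipschitz. Second, a finite convex function
is twice differentiable almost everywhere (Alexandrov's theorem). For $\Hh$
at $P$, this means that there is a symmetric matrix $A=D^2\Hh(P)$ such that
\begin{equation}
\label{alex}
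\begin{aligned}
\Hh(P+y)&=\Hh(P)+D\Hh(P)\cdot y+\tfrac12Ay\cdot y+o(|y|^2),\\
\omega'&=D\Hh(P)+Ay+o(|y|),
\end{aligned}
\end{equation}
uniformly for $\omega'\in\partial\Hh(P+y)$. Let $E$ be the set of points at
which $\Hh$ is twice differentiable with positive definite Hessian.

\begin{teo}
\label{nondeg}
If $b<n$, then $m(\Lambda)=0$. If $b=n$, then the images of $m|_{\Lambda_0}$
under $c$ and under $\omega$ are absolutely continuous. In that case, for
almost every $z\in\Lambda$, the class $c(z)$ belongs to $E$, it is the only
class for which $e_z$ is a Mather measure, and $\omega(z)=D\Hh(c(z))$ is
Diophantine.
\end{teo}
\Pf
Let $\lambda$ be the image of $m|_{\Lambda_0}$ under $c+\omega$. If
$c(z)+\omega(z)=\zeta$, then $c(z)=F(\zeta)$ and $\omega(z)=G(\zeta)$. Fix
$\zeta_0$. By convexity,
$$
\Hh(F(\zeta_0))-\Hh(F(\zeta))\leq G(\zeta_0)\cdot(F(\zeta_0)-F(\zeta)),
$$
and so
\begin{equation}
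\label{minty}
0\leq\Db_{F(\zeta_0)}(z)\leq
\bigl(F(\zeta)-F(\zeta_0)\bigr)\cdot\bigl(G(\zeta)-G(\zeta_0)\bigr)
\leq|\zeta-\zeta_0|^2 .
\end{equation}
Corollary \ref{tube} now shows that a ball of radius $r\leq1$ centered at
$\zeta_0$ has $\lambda$-measure at most $Cr^n$, with $C$ locally bounded in
$\zeta_0$. A bounded subset of $\Rr^b$ is covered by $O(r^{-b})$ such balls.
Hence $\lambda=0$ if $b<n$.

Let $b=n$. Then $\lambda=\rho\,d\zeta$ with $\rho$ locally bounded. Let
$\zeta_0$ be a Lebesgue point of $\rho$ at which $F$, and hence $G$, is
differentiable. The quadratic form
$$
Q(y)=DF(\zeta_0)y\cdot DG(\zeta_0)y
$$
is non-negative, since $\partial\Hh$ is monotone. Suppose that $DF(\zeta_0)$
or $DG(\zeta_0)$ is singular. Then $Q$ is degenerate, and $\{Q<1/2\}$ has
infinite volume. Take a bounded open set $O\subset\{Q<1/2\}$. For small $r$,
(\ref{minty}) gives $\Db_{F(\zeta_0)}\leq r^2$ wherever
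$c+\omega\in\zeta_0+rO$. By Corollary \ref{tube},
$$
\rho(\zeta_0)\,|O|=\lim_{r\to0}r^{-n}\lambda(\zeta_0+rO)\leq C_R,
\qquad R=|F(\zeta_0)|+1 .
$$
As $|O|$ is arbitrarily large, $\rho(\zeta_0)=0$.

Thus $\lambda$ is carried by the set where $DF$ and $DG$ are both invertible.
By the area formula, the preimage of a null set under $F$ or $G$ meets this
set in a null set. So the images of $\lambda$ under $F$ and $G$ are
absolutely continuous. These are the images of $m|_{\Lambda_0}$ under $c$ and
$\omega$.

It follows that, for almost every $z$, the vector $\omega=\omega(z)$ is
Diophantine, $\Lb$ is twice differentiable at $\omega$, and $\Hh$ is twice
differentiable at $P=c(z)$. Then $\partial\Lb(\omega)=\{P\}$, and for some
$C>0$ and all small $w$
$$
\Lb(\omega+w)\leq\Lb(\omega)+P\cdot w+C|w|^2 .
$$
Take $w=y/(2C)$ in $\Hh(P+y)\geq(P+y)\cdot(\omega+w)-\Lb(\omega+w)$. For
small $y$ we get
$$
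\Hh(P+y)\geq\Hh(P)+\omega\cdot y+\frac{|y|^2}{4C},
$$
so $P\in E$.
\cqd

\begin{cor}
If $b=n$ and $\det D^2\Hh=0$ almost everywhere, then $m(\Lambda)=0$.
\end{cor}

The hypothesis is the analog, in any dimension, of a complete devil's
staircase.

\section{Densities of Mather measures}
\label{sec5}

For the rest of the paper we assume $b=n$. In this section we split the
Liouville measure on $\Lambda$ into Mather measures, as in (\ref{formal}),
and estimate their densities.

By Theorem \ref{nondeg} we can disintegrate over $c$:
\begin{equation}
\label{disint}
m|_\Lambda=\int_{\Rr^n}m_P\,dP .
\end{equation}
Here $m_P$ is a finite measure carried by $\{z\in\Lambda_0:c(z)=P\}$, it
depends on $P$ in a Borel way, and it is zero for $P\notin E$. Its mass
$N(P)$ is locally integrable by Proposition \ref{basic}.

For almost every $P$ the measure $m_P$ is invariant. This holds for rational
times by uniqueness of the disintegration, and then for all times by
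continuity. By (\ref{ergdec}), $m_P$ is then $N(P)$ times a Mather measure of
class $P$. Its support lies in the graph of $\eta_P$ and in $\{H=\Hh(P)\}$.
Put
$$
\nu_P=\pi_*m_P,\qquad K_P=\supp\nu_P .
$$

Let $g_P$ be the continuous Riemannian metric on $M$ whose dual norm is
$$
|q|_P^2=H_{pp}(x,\eta_P(x))\,q\cdot q,\qquad q\in T_x^*M,
$$
and let $\vol_P$ be its volume. On $K_P$ this metric is $D^2_{vv}L$ evaluated
along the Mather set, so there it does not depend on the choice of $\eta_P$.

Fix a countable dense set of functions $\chi\in C(M)$ containing $\chi=1$. We
call $P$ \emph{typical} if $P\in E$, $N(P)>0$, $m_P$ is invariant, and $P$ is
a Lebesgue point of all the functions $P'\mapsto\int\chi\,d\nu_{P'}$. Almost
every $P$ with $N(P)>0$ is typical. Therefore $c(z)$ is typical for almost
every $z\in\Lambda$.

Let $P$ be typical. Write $A=D^2\Hh(P)$ and
$$
\Ee=\{y\in\Rr^n:Ay\cdot y<1\},\qquad|\Ee|=\frac{\kappa_n}{\sqrt{\det A}},
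$$
where $\kappa_n$ is the volume of the Euclidean unit ball. For $0<r\leq1$
consider the invariant set
$$
S_r=\{z\in\Lambda_0:c(z)\in P+r\Ee\}.
$$
We magnify it in the momentum variable only:
$$
\tau_r(x,q)=(x,\eta_P(x)+rq),\qquad f_r=\mathbf 1_{S_r}\circ\tau_r .
$$
By Fubini's theorem, $\tau_r$ multiplies Liouville volumes by $r^n$.

\begin{lem}
\label{blow}
The integrals $\int|q|^2f_r\,dm$ are bounded as $r\to0$. Along some sequence
$r\to0$, the functions $f_r$ converge weakly in $L^1(m)$ to a function $f$
such that $0\leq f\leq1$ and
\begin{equation}
\label{limit}
\pi_*(fm)=|\Ee|\,\nu_P,\qquad
\int|q|_P^2\,f\,dm\leq\frac{n}{n+2}\,|\Ee|\,N(P).
\end{equation}
\end{lem}
\Pf
If $c(z)=P+y$, then (\ref{alex}) gives
$\Db_P(z)=\frac12Ay\cdot y+o(|y|^2)$. Since $P$ is a Lebesgue point of $N$,
$$
\lim_{r\to0}\frac1{r^{n+2}}\int_{S_r}\Db_P\,dm
=\frac{N(P)}2\int_\Ee Ay\cdot y\,dy=\frac{n}{2(n+2)}\,|\Ee|\,N(P).
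$$
So (\ref{est}) yields
\begin{equation}
\label{scaled}
\limsup_{r\to0}\int\frac{\Delta_P\circ\tau_r}{r^2}\,f_r\,dm
\leq\frac{n}{2(n+2)}\,|\Ee|\,N(P).
\end{equation}
Together with (\ref{convex}), this bounds $\int|q|^2f_r\,dm$. As
$0\leq f_r\leq1$, the Dunford-Pettis theorem provides a weak limit $f$ in
$L^1(m)$, and $0\leq f\leq1$.

For $\chi$ in our dense set,
$$
\int\chi(x)f_r\,dm=\frac1{r^n}\int_{P+r\Ee}\int\chi\,d\nu_{P'}\,dP'
\longrightarrow|\Ee|\int\chi\,d\nu_P .
$$
This identifies $\pi_*(fm)$. Finally, since $H$ is $C^2$, the functions
$r^{-2}\Delta_P\circ\tau_r$ converge to $\frac12|q|_P^2$ uniformly on compact
sets. Restrict the integral in (\ref{scaled}) to $\{|q|\leq R\}$, let
$r\to0$, and then let $R\to\infty$. This gives the inequality in
(\ref{limit}).
\cqd

\begin{teo}
\label{density}
If $P$ is typical, then $\nu_P=\theta_P\vol_P$ for a density $\theta_P$ that
satisfies
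\begin{equation}
\label{lp}
\int_M\theta_P^{\,1+2/n}\,d\vol_P\leq
\bigl(\det D^2\Hh(P)\bigr)^{1/n}\,N(P).
\end{equation}
Consequently, for almost every $P\in\Rr^n$,
$$
N(P)\leq\vol_P(K_P)\,\sqrt{\det D^2\Hh(P)} .
$$
\end{teo}
\Pf
Let $dq$ be the Lebesgue measure that the norm $|\cdot|_P$ defines on each
fiber, so that $dm=dq\,d\vol_P$. By (\ref{limit}), $\nu_P$ has the density
$$
\theta_P(x)=\frac1{|\Ee|}\int f(x,q)\,dq .
$$
Define $s(x)\geq0$ by $\kappa_ns(x)^n=\int f(x,q)\,dq$. Then
$s^n=\theta_P/\sqrt{\det A}$. Because $0\leq f\leq1$,
$$
\bigl(|q|_P^2-s^2\bigr)\bigl(f-\mathbf 1_{\{|q|_P<s\}}\bigr)\geq0 .
$$
The second factor has integral zero on each fiber. Hence
$$
\int|q|_P^2f(x,q)\,dq\geq\frac n{n+2}\,\kappa_ns^{n+2}
=\frac n{n+2}\,|\Ee|\,\frac{\theta_P^{\,1+2/n}}{(\det A)^{1/n}} .
$$
Integrating in $x$ and comparing with (\ref{limit}) gives (\ref{lp}). By
H\"older's inequality,
\begin{equation}
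\label{holder}
N(P)^{1+2/n}\leq\vol_P(K_P)^{2/n}\int_M\theta_P^{\,1+2/n}\,d\vol_P .
\end{equation}
This proves the last assertion for typical $P$, and it is trivial when
$N(P)=0$.
\cqd

The constants cannot be improved. If $H=H(p)$ on $\Tt^n$, then $\Hh=H$,
$N=1$ and $\vol_P=(\det D^2H(P))^{-1/2}dx$, and both inequalities are
equalities.

\section{Asymptotics of the linearized flow}
\label{sec6}

The function $f$ inherits an invariance from the sets $S_r$. We use it to
construct an invariant metric, and from the metric we read off the growth of
$D\phi_t$.

Fix a typical $P$ and the function $f$ of Lemma \ref{blow}. Write $K=K_P$,
and regard $\eta=\eta_P$ as a map $M\to T^*M$. The vector field
$H_p(x,\eta(x))$ is Lipschitz, so its flow $\psi_t$ consists of bi-Lipschitz
homeomorphisms of $M$. Since $\supp m_P$ is an invariant subset of the graph
of $\eta$, the flow $\psi_t$ preserves $K$ and $\nu_P$, and
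\begin{equation}
\label{conj}
\phi_t\circ\eta=\eta\circ\psi_t\qquad\text{on }K.
\end{equation}
Let $K'$ be the set of Lebesgue density points of $K$ at which $\eta$ is
differentiable. By Theorem \ref{density}, $K'$ carries $\nu_P$.

For any $z=(x,p)\in T^*M$, let
$$
B_t(z)=\frac{\partial(\pi\phi_t)}{\partial p}(z):
T^*_xM\to T_{\pi\phi_tz}M .
$$
For $x\in K'$ we write $B_t(x)=B_t(\eta(x))$, and we identify the tangent
space of $T^*M$ at $\eta(x)$ with $T_xM\oplus T_x^*M$ by
$(w,q)\mapsto D\eta(x)w+q$, where $q$ is regarded as a vertical vector. This
map and its inverse are bounded uniformly in $x$, since $\eta$ is Lipschitz.
It is symplectic, because $\eta$ is locally the differential of a function
that is twice differentiable at $x$. We denote by $U^{-*}$ the inverse
transpose of a linear map $U$.

\begin{lem}
\label{triang}
The set $K'$ is invariant under $\psi_t$. For $x\in K'$, the derivative
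$U_t=D\psi_t(x)$ exists and is invertible, and
\begin{equation}
\label{block}
D\phi_t(\eta(x))=\begin{pmatrix}U_t&B_t\\0&U_t^{-*}\end{pmatrix}.
\end{equation}
Moreover $B_t=U_tW_t$, where
\begin{equation}
\label{shear}
W_t=\int_0^tU_s^{-1}\,H_{pp}(\eta(\psi_sx))\,U_s^{-*}\,ds .
\end{equation}
\end{lem}
\Pf
If $x$ is a density point of $K$, a point at distance $d$ from $x$ is within
$o(d)$ of $K$. So a Lipschitz map that agrees on $K$ with a map
differentiable at $x$ is itself differentiable at $x$, with the same
derivative.

Let $x\in K'$. On $K$ we have $\psi_t=\pi\circ\phi_t\circ\eta$, so $U_t$
exists and is continuous in $t$. Since $\psi_t$ is bi-Lipschitz, $U_t$ is
invertible, $\psi_{-t}$ is differentiable at $\psi_tx$, and $\psi_tx$ is a
density point of $K$. On $K$ we also have
$\eta=\phi_t\circ\eta\circ\psi_{-t}$. Hence $\psi_tx\in K'$ and
$$
D\phi_t\,D\eta(x)=D\eta(\psi_tx)\,U_t .
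$$
This gives the first column of (\ref{block}). The upper right entry is $B_t$
by definition, and the lower right entry is $U_t^{-*}$ because $D\phi_t$ is
symplectic.

Set $W_t=U_t^{-1}B_t$. The chain rule gives
$$
W_{t+h}(x)=W_t(x)+U_t^{-1}\,W_h(\psi_tx)\,U_t^{-*}.
$$
In local coordinates $U_h\to I$ and $B_h=hH_{pp}+o(h)$ as $h\to0$. So the
derivative of $W_t$ is the integrand in (\ref{shear}).
\cqd

\begin{lem}
\label{invar}
For each $t$, the measure $fm$ is invariant under the map
$$
\Psi_t(x,q)=(\psi_tx,\,U_t^{-*}q),\qquad x\in K'.
$$
\end{lem}
\Pf
The map $\Phi_r=\tau_r^{-1}\circ\phi_t\circ\tau_r$ preserves $f_rm$. Let
$x\in K'$ and $x'=\psi_tx$. In local coordinates, (\ref{block}) says that the
position and the momentum of $\phi_t(\tau_r(x,q))$ are
$$
x'+rB_tq+o(r),\qquad
\eta(x')+rD\eta(x')B_tq+rU_t^{-*}q+o(r).
$$
Since $\eta$ is differentiable at $x'$, it follows that
$\Phi_r(x,q)\to\Psi_t(x,q)$.

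Let $\xi$ be a bounded continuous function on $T^*M$. Then
$$
\int\xi f_r\,dm=\int(\xi\circ\Phi_r)f_r\,dm .
$$
We pass to the limit along the sequence of Lemma \ref{blow}. The part of the
right side that lies over $M\setminus K'$ tends to zero, because $f_r\geq0$
converges weakly to $f$, which vanishes there. Over $K'$, the integral of
$|\xi\circ\Phi_r-\xi\circ\Psi_t|f_r$ tends to zero. Indeed, on
$\{|q|\leq R\}$ dominated convergence applies, and $\{|q|>R\}$ contributes
$O(R^{-2})$ uniformly in $r$. Weak convergence now gives
$\int\xi f\,dm=\int(\xi\circ\Psi_t)f\,dm$.
\cqd

\begin{teo}
\label{metric}
Let $P$ be typical. There is a measurable Riemannian metric $\gamma$, defined
$\nu_P$-almost everywhere, with
$$
\int\tr_{g_P}\gamma\,d\nu_P\leq nN(P),
$$
such that for every $t$ we have $\psi_t^*\gamma=\gamma$ $\nu_P$-almost
everywhere.
\end{teo}
\Pf
Take the second moments of $f$ on the fibers:
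$$
\gamma_x(w,w)=(n+2)\,
\frac{\int(q\cdot w)^2f(x,q)\,dq}{\int f(x,q)\,dq},\qquad w\in T_xM .
$$
The bound on the trace is (\ref{limit}). The form $\gamma_x$ is positive
definite, since hyperplanes are null for $f(x,q)\,dq$. By Lemma \ref{invar}
and the uniqueness of conditional measures, $U_t^{-*}$ carries the normalized
measure on the fiber over $x$ to the one over $\psi_tx$, for $\nu_P$-almost
every $x$. As $U_t^{-*}q\cdot U_tw=q\cdot w$, we obtain
$\gamma_{\psi_tx}(U_tw,U_tw)=\gamma_x(w,w)$.
\cqd

In the integrable situation of the introduction, $f(x,\cdot)$ is the
indicator function of the image of $\Ee$ under $I+D^2_{xP}u$. Then $\gamma$
is the pull-back by $X=x+D_Pu$ of the flat metric $(D^2\Hh)^{-1}$.

\begin{teo}
\label{growth}
Let $P$ be typical. For every $\delta>0$ there is $C$ such that, for each
$t\geq1$, the inequalities
$$
\|D\phi_t(z)\|\leq Ct,\qquad
|B_t(z)q|\geq\frac tC\,|q|\quad\text{for all }q,
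$$
hold outside a set of $m_P$-measure at most $\delta$, which may depend on
$t$. In particular all Lyapunov exponents vanish at almost every point of
$\Lambda$.
\end{teo}
\Pf
Let $0<\ell_-\leq\ell_+$ be the extreme eigenvalues of $\gamma$ with respect
to $g_P$. They belong to $L^1(\nu_P)$, and the dual norms satisfy
$\ell_-|q|_\gamma^2\leq|q|_P^2\leq\ell_+|q|_\gamma^2$. By Theorem
\ref{metric}, the operator norms with respect to $g_P$ satisfy, almost
everywhere,
$$
\|U_t\|^2\leq\frac{\ell_+(x)}{\ell_-(\psi_tx)},\qquad
\|U_t^{-1}\|^2\leq\frac{\ell_+(\psi_tx)}{\ell_-(x)} .
$$
Since $\psi_t$ preserves $\nu_P$, both are bounded, independently of $t$,
outside a set of measure $\delta/2$.

By Fubini's theorem, for almost every $x$ the map $U_s$ is an isometry of
$\gamma$ for almost every $s$. The map $W_t$ is symmetric, and
$W_tq\cdot q=\int_0^t|U_s^{-*}q|_P^2\,ds$ by (\ref{shear}). Therefore
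$$
|q|_\gamma^2\int_0^t\ell_-(\psi_sx)\,ds\leq W_tq\cdot q
\leq|q|_\gamma^2\int_0^t\ell_+(\psi_sx)\,ds .
$$
By Birkhoff's theorem, the time averages of $\ell_\pm$ have finite positive
limits almost everywhere. So, outside a set of measure $\delta/2$, the
eigenvalues of $W_t/t$ stay in a fixed compact subset of $(0,\infty)$ for all
$t\geq1$. The two inequalities follow from (\ref{block}) and $B_t=U_tW_t$.

The largest Lyapunov exponent is the almost everywhere limit of
$t^{-1}\log\|D\phi_t\|$, so it is not positive. The exponents add up to zero,
and hence all vanish. By (\ref{disint}) this holds at almost every point of
$\Lambda$.
\cqd

\section{Ergodic components}
\label{sec7}

So far the absolute continuity concerns $m_P$, which could still be a
continuous superposition of singular ergodic measures. We exclude this by
counting the endpoints of long orbits. Comparing $\det B_t$ with the volume
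of the cover is a classical device for manifolds without conjugate points
\cite{FM}. Here we localize it to the ergodic components.

For $z\in\Lambda_0$ let $[z]=\{z'\in\Lambda_0:e_{z'}=e_z\}$. The functions
$\omega$ and $c$ are constant on $[z]$.

\begin{teo}
\label{ergodic}
For almost every $P$, the measure $m_P$ has at most countably many ergodic
components. For almost every $z\in\Lambda$, the orbit of $z$ is
equidistributed with respect to a Mather measure $e_z$ whose projection has a
density in $L^{1+2/n}(M)$. On the set where this density is positive,
$\pi_*e_z$ is a constant multiple of the Riemannian volume of $\gamma$.
\end{teo}
\Pf
The main point is that the Borel set
$$
Z=\{z\in\Lambda_0:m_{c(z)}([z])=0\}
$$
is null. Suppose it is not. By the theorems of Lusin and Egorov there is a
compact set $Y\subset Z$, with $m(Y)>0$, on which $e_z$ and $\omega(z)$ are
continuous and the limit (\ref{rot}) is uniform along integer $T$.

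{\it Step 1: a null set of endpoints.}
The volume of $\pi([z]\cap Y)$ is a Borel function of $z\in Y$, since these
sets are the sections of a compact subset of $Y\times M$. For a fixed $P$,
the sets $[z]$ with $c(z)=P$ lie on the graph of $\eta_P$. Distinct ones
therefore have disjoint projections, and only countably many projections have
positive volume. Each such $[z]$ with $z\in Y$ is $m_P$-null, because
$Y\subset Z$. By (\ref{disint}), $\pi([z]\cap Y)$ has volume zero for almost
every $z\in Y$. Replacing $Y$ by a compact subset of positive measure, we may
assume this for every $z\in Y$.

Consider the compact set
$$
\Gamma=\{(\pi z,\pi z',\omega(z)):z,z'\in Y,\ e_z=e_{z'}\}
\subset M\times M\times\Rr^n .
$$
By Proposition \ref{basic}, the first and third coordinates determine $z$.
The second then ranges over $\pi([z]\cap Y)$. So $\Gamma$ has volume zero by
Fubini's theorem. As $\Gamma$ is compact, the volume $|\Gamma^d|$ of its
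closed $d$-neighborhood tends to zero with $d$.

{\it Step 2: many returning orbits.}
Apply the mean ergodic theorem to $\phi_1$ on a sublevel set of $H$
containing $Y$. It gives $\delta>0$ such that
$m(Y\cap\phi_{-T}Y)\geq2\delta$ for infinitely many positive integers $T$. By
Theorem \ref{growth}, for almost every $P$,
$$
\sup_{T=1,2,\dots}m_P\{|\det B_T|<\epsilon T^n\}\to0
\qquad\text{as }\epsilon\to0 .
$$
This quantity is at most $N(P)$, and $c$ is bounded on $Y$. By dominated
convergence we can fix $\epsilon>0$ so that
$m\{z\in Y:|\det B_T|<\epsilon T^n\}\leq\delta$ for all positive integers
$T$. Thus the set
$$
Y_T=\{z\in Y\cap\phi_{-T}Y:|\det B_T(z)|\geq\epsilon T^n\}
$$
has measure at least $\delta$ for infinitely many $T$.

{\it Step 3: counting.}
Let $\Omega\subset\hat M$ be a relatively compact Borel fundamental domain,
and lift $Y_T$ to $T^*\hat M$ over $\Omega$. The endpoint map
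$$
z\mapsto(\hat x(0),\hat x(T))\in\hat M\times\hat M
$$
is $C^1$, with Jacobian $|\det B_T|$. It is injective on minimizing orbits.
Indeed, let two of them meet at times $0$ and $T$. Following the first on
$[0,T]$ and the second on $[T,T+1]$ gives a minimizer. Minimizers are $C^1$,
so the two orbits have the same velocity at time $T$, and they coincide.
Hence the image of $Y_T$ has volume at least $\epsilon T^nm(Y_T)$.

Write a point of the image as $(\hat x,\hat y+k)$, where
$\hat x,\hat y\in\Omega$ lie over $x,y\in M$ and $k\in\Zz^n$. Let $I_k$ be
the set of pairs $(x,y)$ that occur with a given $k$. If $z$ is the initial
point, then $z$ and $\phi_Tz$ both lie in $[z]\cap Y$, so
$(x,y,\omega(z))\in\Gamma$. Also
$\Pi(\hat y+k)-\Pi(\hat x)=k+O(1)$, so $|k/T-\omega(z)|\to0$ uniformly. It
follows that the disjoint sets
$$
I_k\times\frac{k+[0,1)^n}{T},\qquad k\in\Zz^n,
$$
lie in $\Gamma^{d_T}$, for some $d_T\to0$. Therefore
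$$
\epsilon T^nm(Y_T)\leq\sum_k|I_k|\leq T^n|\Gamma^{d_T}| .
$$
By Step 1, $m(Y_T)\to0$. This contradicts Step 2, and so $m(Z)=0$.

{\it Step 4: conclusion.}
For almost every $P$, the measure $m_P$ is now carried by the sets $[z]$ of
positive $m_P$-measure, and there are at most countably many of these. For
each of them, (\ref{ergdec}) gives
$$
m_P|_{[z]}=m_P([z])\,e_z .
$$
So $\pi_*e_z$ is bounded by a multiple of $\nu_P$, and its density is in
$L^{1+2/n}$ by Theorem \ref{density}.

The volume of $\gamma$ is a measure on $\{\theta_P>0\}$, equivalent to
$\nu_P$. It is invariant under $\psi_t$, by Theorem \ref{metric} and the
change of variables formula for bi-Lipschitz maps. The density of $\nu_P$
with respect to it is therefore invariant, and so it is constant on each
ergodic component.
\cqd

The last assertion is what remains in general of the formula
$\det(I+D^2_{xP}u)$ for the invariant density. The first shows that the
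rotation vector is, up to countable ambiguity, a complete set of measurable
first integrals on $\Lambda$.

\section{Mechanical systems and geodesic flows}
\label{sec8}

When $H$ is quadratic in $p$, the metric $g_P$ does not depend on $P$, and
Theorem \ref{density} becomes an explicit volume inequality. Its equality
case is rigid. We continue to assume $b=n$.

\begin{teo}
\label{mech}
Let $H(x,p)=\frac12|p-a(x)|_g^2+V(x)$, where the metric $g$, the $1$-form $a$
and the potential $V$ are smooth. Then for every $h$
\begin{equation}
\label{volume}
m\bigl(\Lambda\cap\{H\leq h\}\bigr)\leq
\vol_g(M)\int_{\{\Hh\leq h\}}\sqrt{\det D^2\Hh(P)}\,dP .
\end{equation}
If for some $h$ the two sides are equal and not zero, then $(M,g)$ is a flat
torus, $da=0$, and $V$ is constant.
\end{teo}
\Pf
Since $H=\Hh\circ c$ on $\Lambda_0$, the left side is the integral of $N$
over $\{\Hh\leq h\}$. As $g_P=g$, Theorem \ref{density} gives (\ref{volume}).

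Suppose the two sides are equal and not zero. Then
$N(P)=\vol_g(M)\sqrt{\det D^2\Hh(P)}$ for a set of typical $P$ of positive
measure. For these $P$ we have $K_P=M$, and (\ref{holder}) is an equality, so
$\theta_P$ is constant. Thus $H(x,\eta_P(x))=\Hh(P)$ for all $x$, and
$\psi_t$ preserves $\vol_g$. The latter means that $\eta_P-a$ is weakly
coclosed.

Write $a=a_0+d\varphi$ with $a_0$ coclosed. Then $\eta_P-d\varphi$ is closed
and weakly coclosed, so it is the harmonic form $\beta_P$ of class $P$, which
depends linearly on $P$. We conclude that
$$
\tfrac12|\beta_P(x)-a_0(x)|_g^2+V(x)
$$
is independent of $x$ for a set of $P$ of positive measure. It is a
polynomial in $P$, so each of its coefficients is independent of $x$.

The quadratic terms show that harmonic forms have constant inner products. An
orthonormal basis of them is then a global orthonormal coframe of closed
forms. The dual vector fields commute, and so $(M,g)$ is a flat torus. The
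linear terms show that $a_0$ has constant coefficients in this coframe,
whence $da=0$. The remaining term shows that $V$ is constant.
\cqd

Finally let $H=\frac12|p|_g^2$. Then $\Lb=\frac12\|\cdot\|^2$, where
$\|\cdot\|$ is the stable norm on $H_1(M,\Rr)$, and $\Hh$ is half the square
of the dual norm. Let $\mathcal B$ and $\mathcal B^*$ be the unit balls of
these two norms. They are symmetric convex bodies, polar to each other. The
number
$$
\mathcal A(\mathcal B)=\frac1{\kappa_n}
\int_{\mathcal B^*}\sqrt{\det D^2\Hh(P)}\,dP
$$
is the centro-affine surface area of $\mathcal B$, normalized to equal $1$
for ellipsoids. Let $\mathfrak p(g)$ be the probability, for the Liouville
measure, that a unit vector generates a geodesic that is minimal in $\hat M$.

\begin{cor}
\label{hopf}
For every smooth Riemannian metric $g$ on $\Tt^n$, or on a closed connected
$n$-manifold with $b=n$,
$$
\mathfrak p(g)\leq\mathcal A(\mathcal B)
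\leq\frac{\sqrt{|\mathcal B^*\cap E|\,|\mathcal B|}}{\kappa_n}
\leq\sqrt{\frac{|\mathcal B^*\cap E|}{|\mathcal B^*|}}\leq1 .
$$
If $\mathfrak p(g)=\mathcal A(\mathcal B)>0$, then $(M,g)$ is a flat torus.
\end{cor}
\Pf
The set $\Lambda$ is a cone in each fiber, so
$$
m(\Lambda\cap\{H\leq\tfrac12\})=\mathfrak p(g)\,\kappa_n\vol_g(M).
$$
The first inequality and the last assertion are Theorem \ref{mech} with
$h=\frac12$.

The map $D\Hh$ is injective on $E$ and sends $\mathcal B^*\cap E$ into
$\mathcal B$. By the area formula,
$\int_{\mathcal B^*\cap E}\det D^2\Hh\leq|\mathcal B|$. The second inequality
now follows from the Cauchy-Schwarz inequality. The third is the
Blaschke-Santal\'o inequality
$|\mathcal B|\,|\mathcal B^*|\leq\kappa_n^2$ \cite{Schneider}.
\cqd

On a torus without conjugate points every geodesic is minimal. Then
$\mathfrak p(g)=\mathcal A(\mathcal B)=1$, and we recover the theorem of
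Burago and Ivanov \cite{BI}, by a volume comparison in the spirit of
\cite{CK}. For a general metric, the corollary bounds the measure of the
minimal geodesics by the shape of the stable unit ball alone. For instance,
they form a null set if $\partial\mathcal B^*$ has zero Gauss curvature
almost everywhere.

\end{document}
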